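# Adaptive Sampling Saves a Factor of the Horizon in KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a discounted MDP with $S$ states, $K$ state-action pairs and effective horizon $H$, regularized by a KL penalty at temperature $\beta$. Liu (2026a) showed that $\widetilde O(KH^3/(\epsilon\max\{\epsilon,\beta\})+KH)$ samples from a generative model give an $\epsilon$-optimal policy. His matching lower bound uses MDPs with at most two actions per state. We show that with more actions the rate improves polynomially. An estimator that works in rounds, and samples each action according to its probability under the current policy, needs only

$$O\Big(\Big(\frac{SH^3}{\epsilon\max\{\epsilon,\beta\}}+\frac{KH^3}{\epsilon\max\{\epsilon,\beta H\}}\Big)\log\frac{2K}{\delta}\Big)$$

samples to succeed with probability $1-\delta$, for all $\epsilon,\beta>0$. For $\epsilon\le\beta$ this saves a factor of order $\min\{K/S,H\}$. Both terms are necessary up to logarithmic factors, and at low temperatures no design fixed in advance achieves the saving. We also close the range of accuracies that Liu left open, and we determine the sample complexity in terms of $K$ alone up to absolute constants.

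## 1 Introduction

In KL-regularized reinforcement learning (RL), an agent collects discounted reward and pays $\beta$ times the KL divergence between its policy and a reference policy $\pi_{\rm ref}$. Maximum-entropy RL and the fine-tuning of language models both use this objective. We ask how many simulated transitions are needed to optimize it.

Without regularization the answer is $KH^3/\epsilon^2$ up to logarithmic factors (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2024). Sampling all pairs equally attains it, and Zurek and Chen (2026) found the exact logarithmic factor for non-adaptive sampling. With regularization, the best bound we know of is that of Liu (2026a), who improved the $KH^5/(\beta\epsilon)$ of Lan (2023) and Jia and Lan (2026) to $KH^3/(\epsilon\max\{\epsilon,\beta\})+KH$. His hard instances have $K\le2S$, so they do not tell whether the factor $H^3$ is paid per state or per pair.

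We show that for $\epsilon\le\beta H$ it is paid only per state (Theorem 1, Table 1). An estimation error at a pair costs $H^3$ only if the pair is played many times in one trajectory, and a state can have only a few actions of that kind. Regularization makes near-optimal policies close to one another, so a rough solution shows where those actions are. It therefore starts to lower the sample complexity at $\beta\approx\epsilon/H$, a factor $H$ earlier than in the previous bound. We prove lower bounds for both terms of the new rate (Theorem 2) and show that adaptivity is needed to attain it (Theorem 3).

We also address two limitations listed by Liu. We remove the logarithm of the sample size from his bound for the ordinary plug-in estimator, which makes that bound tight up to constants as a function of $K$ (Corollary 2). And we show that his open window $H^2/\beta\lesssim\epsilon\lesssim H^3/\beta$ requires no samples (Proposition 1).

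**Table 1.** Samples sufficient for an $\epsilon$-optimal policy, with logarithmic factors omitted.

| Temperature | Liu (2026a) | This paper |
|---|---|---|
| $\beta\le\epsilon/H$ | $KH^3/\epsilon^2$ | $KH^3/\epsilon^2$ |
| $\epsilon/H\le\beta\le\epsilon$ | $KH^3/\epsilon^2$ | $SH^3/\epsilon^2+KH^2/(\beta\epsilon)$ |
| $\epsilon\le\beta\le 7H^2/\epsilon$ | $KH^3/(\beta\epsilon)$ | $(SH^3+KH^2)/(\beta\epsilon)$ |
| $7H^2/\epsilon\le\beta<H^3/(8\epsilon)$ | $KH$ | $0$ |

## 2 Preliminaries

The model is that of Liu (2026a). There are $S$ states, each with a finite action set, and $K$ state-action pairs in total. The rewards $r\in[0,1]$, the discount $\gamma\in[1/2,1)$, the temperature $\beta>0$ and the reference policy $\pi_{\rm ref}>0$ are known, and $H=1/(1-\gamma)$. The kernel $P$ is unknown. A query at $(s,a)$ returns an independent draw from $P(\cdot\mid s,a)$.

Policies are stationary, $\|\cdot\|$ is the sup norm, and inequalities between functions are pointwise. We write $\pi q(s)=\sum_a\pi(a\mid s)q(s,a)$, and we regard $\mathrm{Var}_\pi q$ and $\mathrm{KL}(\pi\|\mu)$ as functions of the state. Let $P_\pi$ be the state transition matrix of $\pi$ and $R_\pi=(I-\gamma P_\pi)^{-1}$. Then $R_\pi$ is nonnegative with row sums $H$. The path divergence and the regularized value are

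$$D(\pi\|\mu)=\beta R_\pi\mathrm{KL}(\pi\|\mu),\qquad V^\pi=R_\pi\pi r-D(\pi\|\pi_{\rm ref}).$$

For a function $q$ on pairs, put

$$v_q(s)=\beta\log\sum_a\pi_{\rm ref}(a\mid s)e^{q(s,a)/\beta},\qquad \pi_q=\pi_{\rm ref}\,e^{(q-v_q)/\beta}.$$

The soft Bellman operator $v\mapsto v_{r+\gamma Pv}$ is a $\gamma$-contraction (Geist et al., 2019). Its fixed point $V^*$ and $Q^*=r+\gamma PV^*$ take values in $[0,H]$, and $\pi^*=\pi_{Q^*}$ is optimal. Let $\Delta^\pi=V^*-V^\pi\ge0$ and $\mathrm{SubOpt}(\pi)=\|\Delta^\pi\|$. A policy is $\epsilon$-optimal if $\mathrm{SubOpt}(\pi)\le\epsilon$.

Given samples at every pair, the *plug-in solution* $(\widehat V,\widehat Q,\widehat\pi)$ is the triple $(V^*,Q^*,\pi^*)$ of the empirical kernel $\widehat P$. Throughout,

$$L=\log_2(16K/\delta),\qquad C_0=128\cdot34^2.$$

## 3 Main results

### 3.1 Minimax rates

A *round* has an accuracy $\eta\in(0,H]$, a confidence parameter $\delta$ and a policy $\mu$. With $\tau=\min\{\beta,\eta\}$, it draws

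$$N(s,a)=\Big\lceil C_0L\Big(\frac{H^2}{\eta\tau}+\mu(a\mid s)\frac{H^3}{\eta^2}\Big)\Big\rceil\tag{1}$$

fresh samples at each pair and returns their plug-in solution.

The *guided plug-in estimator* with parameters $(\eta,\delta)$ is the following.

- If $\eta\ge\beta H$, draw $\lceil C_0LH^3/\eta^2\rceil$ samples at each pair and return the plug-in solution.
- Otherwise let $J=\lfloor\log_2(H/\eta)\rfloor$. For $j=J,J-1,\dots,0$, run a round with accuracy $2^j\eta$ and confidence parameter $2^{-j-1}\delta$. The first round uses $\mu=\pi_{\rm ref}$, and each later round uses the policy returned by the round before. Return the last solution.

**Theorem 1 (upper bound).** *Let $\eta\in(0,H]$ and $\delta\in(0,1)$.*

*(a) The guided plug-in estimator draws at most*

$$6C_0L\Big(\frac{SH^3}{\eta^2}+\frac{KH^2}{\eta^2}\min\Big\{H,\max\Big\{1,\frac\eta\beta\Big\}\Big\}\Big)$$

*samples, and with probability at least $1-\delta$,*

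$$\|\widehat Q-Q^*\|\le\eta,\qquad \mathrm{SubOpt}(\widehat\pi)\le\min\{\eta,\,10\eta^2/\beta\}.\tag{2}$$

*(b) The plug-in solution from $N\ge C_0LH^3/\eta^2$ samples per pair also satisfies (2) with probability at least $1-\delta$.*

Part (b) is Theorem 1 of Liu (2026a) with $L$ in place of $\log(4K(N+1)/\delta)$. Coarser accuracies need no data.

**Proposition 1.** *In every MDP, $\mathrm{SubOpt}(\pi_{\rm ref})\le\min\{H,\,7H^2/\beta\}$.*

The earlier bound was $H^3/(8\beta)$.

**Corollary 1 (sample complexity).** *For all $\epsilon>0$ and $\delta\in(0,1)$, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from at most*

$$60\,C_0L\Big(\frac{SH^3}{\epsilon\max\{\epsilon,\beta\}}+\frac{KH^3}{\epsilon\max\{\epsilon,\beta H\}}\Big)\tag{3}$$

*samples.*

For the lower bounds, let $\mathcal M(S,A)$ be the class of MDPs with at most $S$ states, at most $A$ actions per state and uniform $\pi_{\rm ref}$, and put $K=SA$. An algorithm is *$(\epsilon,\delta)$-correct* if, on every member of the class, it returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

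**Theorem 2 (lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $A\ge2$, $\delta\le1/16$ and $\epsilon\le c\min\{H,H^2/\beta\}$. Suppose that an $(\epsilon,\delta)$-correct algorithm, possibly adaptive and randomized, makes at most $T$ queries.*

*(a) Always $\displaystyle T\ge c\,\frac{SH^3\log(S/\delta)}{\epsilon\max\{\epsilon,\beta\}}$.*

*(b) If $\epsilon\le c\beta H$, then $\displaystyle T\ge c\,\frac{KH^2}{\beta\epsilon}$.*

*(c) If $\beta\log A\le cH$, then $\displaystyle T\ge c\,\frac{KH^3\log(S/\delta)}{\max\{\epsilon,\beta\log A\}\max\{\epsilon,\beta H\log A\}}$.*

If also $\epsilon\le c^2H^2/\log A$, then (b) or (c) applies. When (b) does not apply we have $\beta H<\epsilon/c$, and (c) gives $T\gtrsim KH^3/(\epsilon\log A)^2$. So (3) is the minimax rate up to logarithmic factors at every temperature, for $\epsilon\lesssim\min\{H,H^2/\beta,H^2/\log A\}$. The last restriction matters only if $A$ is exponential in $H$.

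If $\log A=O(\log(S/\delta))$, then (3) is tight up to constants whenever its first term dominates or $\beta H\log A\le\epsilon$. Taking $A=2$ in Theorem 2(a) gives the following.

**Corollary 2.** *Let $K\ge8$, $\delta\le1/16$ and $\epsilon\le c\min\{H,H^2/\beta\}$. Over all MDPs with at most $K$ pairs, the minimax sample complexity is*

$$\Theta\Big(\frac{KH^3\log(K/\delta)}{\epsilon\max\{\epsilon,\beta\}}\Big),$$

*with absolute implied constants.*

### 3.2 Adaptive and fixed designs

An algorithm has a *fixed design* if the number of samples at each pair is a function of the known quantities only. The numbers need not be equal.

**Theorem 3 (fixed designs).** *Under the assumptions of Theorem 2, suppose that $\beta\log A\le1/8$. Then every $(\epsilon,\delta)$-correct algorithm with a fixed design has*

$$T\ge c\,\frac{KH^3\log(S/\delta)}{\epsilon\max\{\epsilon,\beta\}}.$$

For $\epsilon\le\beta\le1/(8\log A)$, adaptivity is therefore worth a factor $\min\{A,H\}$ up to logarithms. Without regularization it is worth at most a logarithmic factor in the worst case.

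## 4 Proof ideas

Complete proofs are in the appendices. Let $\xi=\gamma(\widehat P-P)\widehat V$ be the noise of one round.

**Why equal sampling loses a factor $H$.** The noise reaches the value of a policy $\pi$ only through $\pi\xi=\mu\xi+(\pi-\mu)\xi$. The first term is one average per state, and the second term of (1) estimates it as accurately as uniform sampling estimates each pair. The term $(\pi-\mu)\xi$ is roughly at most $\beta\mathrm{KL}(\pi\|\mu)+\mu\xi^2/\beta$. With $n$ samples per pair, $\mu\xi^2/\beta$ sums to about $H^2/(\beta n)$ along a trajectory, which explains the first term of (1).

**Guides.** The divergence $\mathrm{KL}(\pi\|\mu)$ remains, and it is summed along the trajectories of $\pi$. Near-optimality of $\mu$ does not control this sum. We maintain the stronger property that $D(\pi\|\mu)\le2\Delta^\pi+\eta$ for *every* policy $\pi$. The reference policy has it with $\eta=H$, and each round halves $\eta$.

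**One inequality for the noise.** We need the bound on $\pi\xi$ for all $\pi$ at once, although $\widehat V$ depends on the data. Given the samples at other states, $\widehat V(s)-\widehat V$ lies in a monotone one-parameter family. After symmetrization, Slepian's inequality compares such a family with Brownian motion. A supermartingale then gives a bound that is uniform in the parameter, with no grid.

**Lower bounds.** A self-loop with exit probability $1/H$ behind each decision state forces the first term of (3). For the second term, every action at a state is a self-loop, and we tune the expected time spent in the loop between $1$ and $H$.

## 5 Related work

**Generative-model RL.** The total variance method and the self-loop instances come from Azar et al. (2013). The absorbing-MDP construction is due to Agarwal et al. (2020), and we use Liu's soft version of it. Halving the accuracy in rounds follows Sidford et al. (2018).

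Zurek and Chen (2026) first removed the grid from the absorbing-MDP argument, using the monotonicity of a scalar Bellman residual. Their theorem is the unregularized counterpart of Theorem 1(b). Our Lemma B.1 uses monotonicity in a different way and covers all mixtures of unequally sampled actions. Its first step is the offset symmetrization of Liang et al. (2015).

For $\beta=0$, Feng et al. (2020) prove an adaptive lower bound with the factor $\log(1/\delta)$. A factor $\log(S/\delta)$ appears in the risk-sensitive lower bound of Mortensen and Talebi (2026). It is the familiar cost of recovering many noisy bits (Feige et al., 1994).

**Regularized MDPs.** Liu (2026a) is the closest work. We take from it the reduction of the $1/\epsilon$ rate to the across-action variance of $\widehat Q-Q^*$, and the $\log\cosh$ bound for two-point losses. Liu (2026b) treats offline data. Sampling actions from a rough soft-max policy appears in the planner of Grill et al. (2019) and in the two-stage contextual bandit method of Zhao et al. (2025).

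**Instance-dependent designs.** Adaptive sampling gives gap-dependent bounds for unregularized MDPs (Al Marjani and Proutiere, 2021). For a fixed regularized instance, Liu (2026a) finds the asymptotically optimal allocation. That allocation depends on the unknown kernel and comes with no finite-sample guarantee.

## 6 Discussion

The two terms of (3) pay for different tasks. The first is the cost of evaluating one policy accurately, and the second is the cost of comparing the actions at each state. At $\beta=0$ comparing is as hard as evaluating every action separately. Once $\beta$ exceeds $\epsilon/H$ it becomes cheaper.

### 6.1 Limitations

The results concern tabular MDPs with known rewards and a generative model. When the second term of (3) dominates, logarithmic factors can separate the upper and lower bounds. We do not prove a matching lower bound for that term when $\epsilon\gtrsim\max\{\beta H,H^2/\log A\}$. The constants are not optimized, and we report no simulations.

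### 6.2 Conclusion

For small $\epsilon\le\beta$, the sample complexity of KL-regularized RL is $\widetilde\Theta((SH^3+KH^2)/(\beta\epsilon))$. Logarithmically many plug-in solves attain it. Whether online exploration admits a similar saving is open.

## Appendix A. Preliminaries

**Notation.** For a function $v$ on states, let $\mathrm{osc}(v)=\max v-\min v$ and

$$\Gamma v(s,a)=\sum_{s'}P(s'\mid s,a)\,(v(s')-v(s))^2.$$

By Jensen's inequality,

$$\mathrm{Var}_\pi(Pv)(s)\le\sum_a\pi(a\mid s)\big(Pv(s,a)-v(s)\big)^2\le\pi\Gamma v(s).\tag{4}$$

The first two lemmas are standard.

**Lemma A.1 (Gibbs identities).** *For all $q$ and $\pi$,*

$$v_q=\pi q-\beta\mathrm{KL}(\pi\|\pi_{\rm ref})+\beta\mathrm{KL}(\pi\|\pi_q).\tag{5}$$

*If $q=r+\xi+\gamma Pv_q$ for a function $\xi$ on pairs, then*

$$v_q-V^\pi=R_\pi\pi\xi+D(\pi\|\pi_q).\tag{6}$$

*Moreover,*

$$D(\pi\|\pi^*)=\Delta^\pi,\qquad D(\pi\|\pi_{\rm ref})\le H+\Delta^\pi.\tag{7}$$

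*Proof.* Averaging $\beta\log(\pi_q/\pi_{\rm ref})=q-v_q$ under $\pi$ gives (5). For (6), substitute $q$ in (5), move $\gamma P_\pi v_q$ to the left, and apply $R_\pi$. The case $q=Q^*$, $\xi=0$ is the first part of (7). Finally $D(\pi\|\pi_{\rm ref})=R_\pi\pi r-V^*+\Delta^\pi\le H+\Delta^\pi$. ∎

**Lemma A.2 (KL and variance).** *If $p\propto p'e^{f/\beta}$ and $\mathrm{osc}(f)\le\beta$, then $\beta\mathrm{KL}(p\|p')\le\mathrm{Var}_p(f)/\beta$.*

*Proof.* We have $\mathrm{KL}(p\|p')=\log\mathbb E_pe^X$ with $X=(\mathbb E_pf-f)/\beta\le1$. Now use $e^x\le1+x+x^2$ for $x\le1$. ∎

**Lemma A.3 (quadratic variation).** *Let $\mathrm{osc}(v)\le B$ and let $x\ge0$ be a function on states. If $P_\pi v-v\le x$, or if $v-P_\pi v\le x$, then*

$$R_\pi\pi\Gamma v\le B^2+2B\,R_\pi x.$$

*Proof.* Replacing $v$ by $-v$ if necessary, assume $P_\pi v-v\le x$. Let $y=\max v-v\in[0,B]$. Then

$$\pi\Gamma v=(P_\pi-I)y^2+2y\,(P_\pi v-v)\le(P_\pi-I)y^2+2Bx.$$

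Since $P_\pi-I=(1-\gamma)P_\pi-(I-\gamma P_\pi)$, we have $R_\pi(P_\pi-I)y^2=(1-\gamma)R_\pi P_\pi y^2-y^2\le B^2$. ∎

We use three published facts.

- **Slepian's inequality** (Ledoux and Talagrand, 1991, Corollary 3.12). Let $X,Y$ be centred Gaussian vectors with $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb EX_iX_j\ge\mathbb EY_iY_j$ for all $i,j$. Then $\Pr(\exists i:X_i>c_i)\le\Pr(\exists i:Y_i>c_i)$ for all real $c_i$.
- **Ville's inequality.** A continuous nonnegative supermartingale $M$ satisfies $\Pr(\sup_uM_u\ge x)\le\mathbb EM_0/x$.
- **Divergence decomposition** (Lattimore and Szepesvári, 2020, Lemma 15.1). Suppose an algorithm makes $T$ adaptive queries to sources whose laws are either $(\nu_z)$ or $(\nu'_z)$. The KL divergence between the two laws of its transcript is $\sum_z\mathbb E_\nu[n_z]\,\mathrm{KL}(\nu_z\|\nu'_z)$, where $n_z$ counts the queries to $z$.

## Appendix B. Proof of Theorem 1

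For a plug-in solution, write

$$\xi=\gamma(\widehat P-P)\widehat V,\qquad g=\widehat V-V^*,\qquad f=\widehat Q-Q^*.$$

Then $\widehat Q=r+\xi+\gamma P\widehat V$ and $f=\xi+\gamma Pg$.

### B.1 Concentration for a monotone family

**Lemma B.1.** *Let $\mu$ be a positive distribution on $A$ actions. For each action $a$, let $\widehat P_a$ be the empirical law of $N_a$ draws from a distribution $P_a$ on states, all draws being independent. Let $(w_u)_{u\in[0,H]}$ be fixed functions from states to $[-H,H]$ that are continuous and pointwise nondecreasing in $u$. Let $L\ge1$, $\lambda,b>0$ and $0<\theta\le1/(2H)$, and suppose that*

$$N_a\ge\frac{16L}\theta\Big(\frac1\lambda+\frac{\mu(a)}b\Big)\quad\text{for all }a.$$

*Then with probability at least $1-8A\,2^{-L}$, for all $u$ and all distributions $p$ on actions,*

$$\Big|\sum_ap(a)(\widehat P_a-P_a)w_u\Big|\le\theta\sum_ap(a)P_aw_u^2+2\lambda\,\mathrm{KL}(p\|\mu)+4b.$$

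*Proof.* For an array $y=(y_a(u))$, define

$$Z(y)=\sup_{u,p}\Big\{\sum_ap(a)y_a(u)-\lambda\mathrm{KL}(p\|\mu)\Big\}=\sup_u\lambda\log\sum_a\mu(a)e^{y_a(u)/\lambda}$$

and $\Psi(y)=(Z(y)-b)_+$. The function $\Psi$ is convex and nondecreasing.

Let $h_u$ be either $\max\{w_u,0\}$ or $\max\{-w_{H-u},0\}$. Both families take values in $[0,H]$ and are nondecreasing in $u$. Fix a sign $\varsigma\in\{\pm1\}$ and put

$$y^0_a(u)=\varsigma(\widehat P_a-P_a)h_u-\theta P_ah_u^2.$$

We will show that

$$\mathbb E\Psi(y^0)\le2Ab\,2^{-L}.\tag{8}$$

By Markov's inequality, $Z(y^0)\le2b$ then fails with probability at most $2A2^{-L}$. Take a union bound over the four choices of $(h,\varsigma)$. Adding the resulting bounds for the positive and negative parts of $w_u$ proves the lemma.

*Step 1: symmetrization.* Let $\phi_u=h_u+\varsigma\theta h_u^2/2$. Since $\theta H\le1/2$, this family is nondecreasing in $u$, and $0\le\phi_u\le\frac54h_u$. In particular $\phi_u^2\le2h_u^2$, so

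$$y^0_a(u)=\varsigma(\widehat P_a-P_a)\phi_u-\tfrac\theta2(\widehat P_a+P_a)h_u^2\le\varsigma(\widehat P_a-P_a)\phi_u-\tfrac\theta4(\widehat P_a+P_a)\phi_u^2.$$

Let $X_{ai}$ be the draws and $X'_{ai}$ independent copies. The right side is the conditional expectation, given $X$, of

$$\frac1{N_a}\sum_i\Big[\varsigma\big(\phi_u(X_{ai})-\phi_u(X'_{ai})\big)-\tfrac\theta4\big(\phi_u(X_{ai})^2+\phi_u(X'_{ai})^2\big)\Big].$$

Swapping $X_{ai}$ with $X'_{ai}$ shows that the law of this array does not change when $\varsigma$ is replaced by independent uniform signs $e_{ai}$. The new array is the average of two arrays, each distributed as

$$\frac2{N_a}\sum_ie_{ai}\phi_u(X_{ai})-\frac\theta2t_a(u),\qquad t_a(u):=\widehat P_a\phi_u^2.$$

Let $G,G'$ be independent standard normal variables and $c_*=2/\mathbb E|G|$, so that $c_*^2<8$. For an independent uniform sign $e$, the variable $c_*e|G|+\sqrt{8-c_*^2}\,G'$ is $\mathcal N(0,8)$ and has conditional mean $2e$ given $e$. Applying Jensen's inequality to each of the three averaging steps gives $\mathbb E\Psi(y^0)\le\mathbb E\Psi(y^1)$, where

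$$y^1_a(u)=\frac{\sqrt8}{N_a}\sum_iG_{ai}\phi_u(X_{ai})-\frac\theta2t_a(u)$$

and the $G_{ai}$ are independent standard normal variables.

*Step 2: comparison with Brownian motion.* Condition on $X$ from now on. Each $t_a$ is continuous and nondecreasing. With independent standard Brownian motions $\mathsf B_a$, let

$$y^2_a(u)=\sqrt{8/N_a}\;\mathsf B_a(t_a(u))-\tfrac\theta2t_a(u).$$

For $u\le u'$ we have $0\le\phi_u\le\phi_{u'}$, and hence

$$\mathrm{Cov}\big(y^1_a(u),y^1_a(u')\big)=\frac8{N_a}\widehat P_a(\phi_u\phi_{u'})\ge\frac8{N_a}t_a(u)=\mathrm{Cov}\big(y^2_a(u),y^2_a(u')\big),$$

with equality if $u=u'$. In both arrays, different actions are independent.

So the two Gaussian processes $(u,p)\mapsto\sum_ap(a)y^i_a(u)-\lambda\mathrm{KL}(p\|\mu)$ have the same means and variances, and the first has the larger covariances. Both have continuous paths. Slepian's inequality, applied to finite index sets increasing to a dense set, gives $\Pr(Z(y^1)>x)\le\Pr(Z(y^2)>x)$ for all $x$. Therefore $\mathbb E\Psi(y^1)\le\mathbb E\Psi(y^2)$.

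*Step 3: a supermartingale.* Put

$$U_a(u)=e^{y_a^2(u)/\lambda},\qquad k_a=\theta\lambda N_a/8,\qquad\Lambda=L\lambda/b.$$

The assumption on $N_a$ gives $k_a\ge L+2\Lambda\mu(a)$. The process $U_a^{k_a}=\exp(\theta N_ay_a^2/8)$ is an exponential martingale with mean one, so

$$\Pr\big(\sup_uU_a(u)\ge x\big)\le x^{-k_a}.\tag{9}$$

Let $\psi_a(x)=\exp(\Lambda\mu(a)\min\{x^{1/k_a},2\})$. Where $x^{1/k_a}<2$, this function is increasing and its second derivative has the sign of $\Lambda\mu(a)x^{1/k_a}+1-k_a\le0$. Beyond that point it is constant. So $\psi_a$ is concave.

The processes $\psi_a(U_a^{k_a})$ are therefore independent nonnegative supermartingales with means at most $e^{\Lambda\mu(a)}$. Their product is a supermartingale with mean at most $e^\Lambda$. By Ville's inequality,

$$\Pr(\bar U\ge1+x)\le e^{-\Lambda x},\qquad\bar U:=\sup_u\sum_a\mu(a)\min\{U_a(u),2\}.\tag{10}$$

Since $\log x\le x-1$,

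$$\Psi(y^2)\le\lambda\big(\bar U-1-b/\lambda\big)_++\lambda\sum_a\mu(a)\big(\sup_uU_a(u)-2\big)_+.$$

Integrate the tails (9) and (10), and use $k_a\ge L$ and $k_a-1\ge2\Lambda\mu(a)$:

$$\mathbb E\Psi(y^2)\le\frac\lambda\Lambda e^{-L}+\lambda\sum_a\mu(a)\frac{2^{1-k_a}}{k_a-1}\le\frac\lambda\Lambda\big(e^{-L}+A2^{-L}\big).$$

As $\lambda/\Lambda=b/L\le b$, this proves (8). ∎

### B.2 Decoupling

**Lemma B.2 (noise bound).** *Fix $\eta\in(0,H]$ and a policy $\mu>0$, and let $\tau=\min\{\beta,\eta\}$. Suppose that the sample sizes are given by (1), or that they are all at least $C_0LH^3/\eta^2$. Then with probability at least $1-\delta$,*

$$34\,|\pi\xi|\le\frac\eta{H^2}\,\pi\Gamma\widehat V+\tau\,\mathrm{KL}(\pi\|\mu)+\frac\eta H\quad\text{for every policy }\pi,\tag{11}$$

$$\|\xi\|\le\eta/17.\tag{12}$$

*Proof.* Fix a state $s$. For $u\in[0,H]$, modify the empirical MDP so that every action at $s$ stays at $s$ and earns $(1-\gamma)u$. Let $\widehat V_{s,u}\in[0,H]$ be its soft-optimal value. It does not depend on the samples at $s$.

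At $s$, the modified Bellman operator maps $v$ to $(1-\gamma)u+\gamma v(s)$. So $\widehat V$ is its fixed point when $u=\widehat V(s)$. The operators for $u$ and $u'$ differ by at most $(1-\gamma)|u-u'|$, so $\|\widehat V_{s,u}-\widehat V_{s,u'}\|\le|u-u'|$.

It follows that $w_u=u-\widehat V_{s,u}$ is continuous and nondecreasing in $u$, with values in $[-H,H]$. At $u=\widehat V(s)$,

$$\xi(s,a)=-\gamma(\widehat P-P)w_u(s,a),\qquad Pw_u^2(s,a)=\Gamma\widehat V(s,a).$$

Condition on the samples at the other states. Put $\alpha=1/34$ and $\theta=\alpha\eta/H^2\le1/(2H)$, and recall that $C_0=128/\alpha^2$.

Suppose first that the sizes are given by (1). Apply Lemma B.1 to the actions at $s$ with $\lambda=\alpha\tau/2$ and $b=\alpha\eta/(4H)$. It requires

$$N(s,a)\ge\frac L{\alpha^2}\Big(\frac{32H^2}{\eta\tau}+\frac{64\,\mu(a\mid s)H^3}{\eta^2}\Big),$$

which holds, and it gives (11) at $s$. Next apply the lemma to each action alone, with $A=1$ and $\lambda=b=\alpha\eta/4$. It requires $N(s,a)\ge C_0LH^2/\eta^2$, which holds because $\tau\le\eta$. It gives $|\xi(s,a)|\le\theta H^2+\alpha\eta=\eta/17$. Summed over states, the failure probability is at most $16K2^{-L}=\delta$.

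If all sizes are at least $C_0LH^3/\eta^2$, apply the lemma to each action alone with $\lambda=b=\alpha\eta/(4H)$. This gives $34|\xi|\le\eta\Gamma\widehat V/H^2+\eta/H$ at every pair, which implies both (11) and (12). ∎

### B.3 Guides and a closed system of inequalities

Call a policy $\mu$ an *$\eta$-guide* if $\mu=\pi_q$ for some $q$ with $\|q-Q^*\|\le\eta$, and

$$D(\pi\|\mu)\le2\Delta^\pi+\eta\quad\text{for every policy }\pi.$$

An $\eta$-guide is also an $\eta'$-guide for $\eta'\ge\eta$. By (7), $\pi^*$ is a $0$-guide, and $\pi_{\rm ref}$ is an $H$-guide with $q=0$.

The next two lemmas are deterministic. Write $\mathcal E^\pi=R_\pi|\pi\xi|$.

**Lemma B.3.** *Let $\eta\le H$, let $\mu$ be a $2\eta$-guide, and assume (11) and (12). Then $\widehat\pi$ is an $\eta$-guide, and*

$$\|g\|\le\frac\eta4,\qquad\|f\|\le\frac\eta3,\qquad\Delta^{\widehat\pi}\le\frac{4\eta}7,\qquad\mathcal E^{\widehat\pi}\le\frac\eta3,\qquad R_{\widehat\pi}\widehat\pi\Gamma\widehat V\le7H^2.$$

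*Proof.* Fix any policy $\pi$. By (5) with $q=\widehat Q$, together with $r\ge0$ and $(1-\gamma)\widehat V\le1$,

$$P_\pi\widehat V-\widehat V\le1+|\pi\xi|+\beta\mathrm{KL}(\pi\|\pi_{\rm ref}).$$

Lemma A.3 with $B=H$ and (7) give

$$R_\pi\pi\Gamma\widehat V\le5H^2+2H(\Delta^\pi+\mathcal E^\pi).\tag{13}$$

Apply $R_\pi$ to (11). Using (13), $\eta\le H$, $\tau\le\beta$ and the guide property, we get

$$34\,\mathcal E^\pi\le(5\eta+2\Delta^\pi+2\mathcal E^\pi)+(2\Delta^\pi+2\eta)+\eta.$$

That is,

$$\mathcal E^\pi\le\eta/4+\Delta^\pi/8.\tag{14}$$

By (6) with $q=\widehat Q$,

$$g+\Delta^\pi=R_\pi\pi\xi+D(\pi\|\widehat\pi).\tag{15}$$

For $\pi=\pi^*$, (14) and (15) give $g\ge-\eta/4$. For $\pi=\widehat\pi$ they give $g+\frac78\Delta^{\widehat\pi}\le\eta/4$. Hence $\|g\|\le\eta/4$ and $\Delta^{\widehat\pi}\le4\eta/7$.

Now (14) gives $\mathcal E^{\widehat\pi}\le9\eta/28\le\eta/3$, and (13) gives the bound $7H^2$. Also $\|f\|\le\|\xi\|+\|g\|\le\eta/3$. Finally, for every $\pi$, (14) and (15) give

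$$D(\pi\|\widehat\pi)\le g+\Delta^\pi+\mathcal E^\pi\le\tfrac98\Delta^\pi+\tfrac12\eta.$$

So $\widehat\pi=\pi_{\widehat Q}$ is an $\eta$-guide. ∎

### B.4 The fast rate

**Lemma B.4.** *Under the assumptions of Lemma B.3, if $\eta\le\beta/10$ then $\Delta^{\widehat\pi}\le8\eta^2/\beta$.*

*Proof.* Here $\tau=\eta$. Write $\mu=\pi_q$ with $\|q-Q^*\|\le2\eta$. Then $\|q-\widehat Q\|\le3\eta$, so $|\log(\widehat\pi/\mu)|\le6\eta/\beta<\log2$. Thus $\mu/2\le\widehat\pi\le2\mu$. We bound the variances of the two parts of $f=\xi+\gamma Pg$ in turn.

*The variance of $\xi$.* Define

$$\pi(a\mid s)=\mu(a\mid s)\Big(1+\frac{\xi(s,a)-\mu\xi(s)}\eta\Big).$$

By (12) this is a policy, and $\pi\le2\mu$. It satisfies $\pi\xi-\mu\xi=\mathrm{Var}_\mu\xi/\eta$. Since KL is at most the $\chi^2$ divergence, $\mathrm{KL}(\pi\|\mu)\le\mathrm{Var}_\mu\xi/\eta^2$. Adding (11) for $\pi$ and for $\mu$ gives

$$33\,\mathrm{Var}_\mu\xi\le\eta^2\big(3\,\mu\Gamma\widehat V/H^2+2/H\big).$$

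We have $\mathrm{Var}_{\widehat\pi}\xi\le2\mathrm{Var}_\mu\xi$ and $\mu\Gamma\widehat V\le2\widehat\pi\Gamma\widehat V$. So Lemma B.3 gives

$$R_{\widehat\pi}\mathrm{Var}_{\widehat\pi}\xi\le\frac{12\cdot7+4}{33}\,\eta^2\le3\eta^2.$$

*The variance of $Pg$.* Take $\pi=\widehat\pi$ in (5), once with $q=\widehat Q$ and once with $q=Q^*$, and subtract. This gives $g\le\widehat\pi f=\widehat\pi\xi+\gamma P_{\widehat\pi}g$. Hence $g-P_{\widehat\pi}g\le|\widehat\pi\xi|+\eta/(4H)$. By (4) and Lemma A.3 with $B=\eta/2$,

$$R_{\widehat\pi}\mathrm{Var}_{\widehat\pi}(Pg)\le\frac{\eta^2}4+\eta\Big(\frac\eta3+\frac\eta4\Big)\le\eta^2.$$

Together these give $R_{\widehat\pi}\mathrm{Var}_{\widehat\pi}f\le2(3\eta^2+\eta^2)=8\eta^2$. Since $\widehat\pi\propto\pi^*e^{f/\beta}$ and $\mathrm{osc}(f)\le\beta$, (7) and Lemma A.2 give

$$\Delta^{\widehat\pi}=D(\widehat\pi\|\pi^*)\le R_{\widehat\pi}\mathrm{Var}_{\widehat\pi}f/\beta\le8\eta^2/\beta.\qquad∎$$

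If $\eta>\beta/10$, then $\eta<10\eta^2/\beta$. So the assumptions of Lemma B.3 imply (2) in every case.

*Proof of Theorem 1.* For (b), apply Lemmas B.2–B.4 with $\mu=\pi^*$. This is allowed because the sample sizes do not depend on $\mu$. It also proves (a) when $\eta\ge\beta H$.

Let $\eta<\beta H$ and $\eta_j=2^j\eta$. Since $H/2<\eta_J\le H$, the reference policy is a $2\eta_J$-guide. Given the earlier rounds, the policy $\mu$ of round $j$ is fixed and positive. So (11) and (12) hold in that round with probability at least $1-2^{-j-1}\delta$, and they hold in all rounds with probability at least $1-\delta$. On this event, Lemma B.3 shows by induction that round $j$ returns an $\eta_j$-guide, which is a $2\eta_{j-1}$-guide. The last round therefore satisfies (2).

It remains to count samples. Rounding up in (1) at most doubles the count, and $\sum_a\mu(a\mid s)=1$. So round $j$ draws at most

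$$2C_0(L+j+1)\,2^{-j}\Big(\frac{KH^2}{\eta\min\{\beta,\eta\}}+\frac{SH^3}{\eta^2}\Big)$$

samples. Finally $\sum_{j\ge0}(L+j+1)2^{-j}=2L+4\le3L$. ∎

*Proof of Corollary 1.* If $\epsilon\ge\min\{H,7H^2/\beta\}$, return $\pi_{\rm ref}$ and use Proposition 1, proved in Appendix C. Otherwise let $\eta^2=\epsilon\max\{\epsilon,\beta\}/10$. Then $\eta\le H$, and (2) gives $\mathrm{SubOpt}(\widehat\pi)\le\epsilon$. If $\epsilon\le\beta$, then $\max\{1,\eta/\beta\}=1$. If $\epsilon>\beta$, then $\max\{1,\eta/\beta\}\le\epsilon/\beta$. In both cases the count in Theorem 1(a) is at most (3). ∎

## Appendix C. Proofs of Theorems 2 and 3

Put $\bar\epsilon=\sqrt{\epsilon\max\{\epsilon,\beta\}}$. The assumption on $\epsilon$ gives $\bar\epsilon\le\sqrt c\,H$. We take $c$ small enough that every bias $\zeta$ chosen below is at most $1/4$. The symbol $\gtrsim$ hides absolute constants.

**Loop actions.** Every instance has two absorbing single-action states: $\top$ with reward $1$ and $\bot$ with reward $0$. All other rewards are $0$.

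A *loop action* has an exit probability $\rho\in[1/H,1]$ and a bias $\zeta\in[-\frac14,\frac14]$. It moves to $\top$ with probability $\rho(\frac12+\zeta)$, moves to $\bot$ with probability $\rho(\frac12-\zeta)$, and otherwise stays in place. Call this law $\nu_\zeta$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(\nu_\zeta\|\nu_{\zeta'})\le6\rho(\zeta-\zeta')^2.\tag{16}$$

Let $h=1/(1-\gamma+\gamma\rho)$ and $W=\gamma H\rho h$. Then $1/(2\rho)\le h\le1/\rho$ and $W\ge H/4$. If all actions at a state $y$ are loop actions with exit probability $\rho$ and biases $\zeta_a$, then

$$V^\pi(y)=W\Big(\frac12+\sum_a\pi(a\mid y)\zeta_a\Big)-h\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})(y),\qquad\Delta^\pi(y)=h\beta\,\mathrm{KL}(\pi\|\pi^*)(y).\tag{17}$$

**Lemma C.1 (many tests at once).** *Let $\vartheta\in\{0,\dots,B\}^m$. For $1\le j\le m$ and $1\le a\le B$, let source $(j,a)$ have law $\nu'$ if $\vartheta_j=a$ and law $\nu$ otherwise. Suppose that an algorithm makes at most $T$ queries and, for every $\vartheta$, outputs $I(\vartheta)=\{j:\vartheta_j=0\}$ with probability at least $1-\delta\ge15/16$. Then*

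$$T\ge\frac{mB\log(m/\delta)}{5\,\mathrm{KL}(\nu\|\nu')}.$$

*Proof.* Use the prior with independent coordinates, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,B\}$. Let $\Pr$ be the joint law of $\vartheta$ and the output $O$.

Draw $(j,a)$ uniformly, and draw $\vartheta$ from the prior given $\vartheta_j=0$. Under $\mathbb Q_0$, run the algorithm on $\vartheta$. Under $\mathbb Q_1$, run it on $\vartheta$ with coordinate $j$ changed to $a$. Let $F=\{O=I(\vartheta)\}$. Then $\mathbb Q_0(F)\ge15/16$.

Under $\mathbb Q_1$ and given $j$, the instance that is run follows the prior conditioned on a nonzero $j$th coordinate. Hence

$$\mathbb Q_1(F)=\frac2m\sum_j\Pr\big(\vartheta_j\ne0,\ O=I(\vartheta)\cup\{j\}\big)\le\frac{2\delta}m,$$

because the events in the sum are disjoint and each is an error.

By the divergence decomposition,

$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)=\frac{\mathrm{KL}(\nu\|\nu')}{mB}\sum_{j,a}\mathbb E[n_{ja}\mid\vartheta_j=0]\le\frac{2T\,\mathrm{KL}(\nu\|\nu')}{mB}.$$

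By data processing with the event $F$, the left side is at least $\frac{15}{16}\log\frac m{2\delta}-\log2$. This is at least $\frac7{16}\log\frac m\delta$, since $m/\delta\ge16$. ∎

In each application below, the pairs that are not sources have known transition laws, so queries to them can be simulated. Also $m\ge S/5$, so $\log(m/\delta)\gtrsim\log(S/\delta)$.

*Proof of Theorem 2(a).* Take $m=\lfloor(S-2)/2\rfloor$ gadgets, each with two states $x_j,y_j$. Let $\rho=1/H$ and $\zeta=500\bar\epsilon/H$. The state $y_j$ has one loop action, with bias $\vartheta_j\zeta$ for $\vartheta_j\in\{0,1\}$. Let $v_0,v_1$ be the two possible values of $V^*(y_j)$. By (17), $v_1-v_0=W\zeta$. We use only that

$$v_1-v_0\ge W\zeta/2.\tag{18}$$

At $x_j$, action 1 moves to $y_j$. Action 2 moves to $\top$ with probability $(v_0+v_1)/(2H)$ and otherwise to $\bot$. So $Q^*(x_j,1)-Q^*(x_j,2)=\pm d$, with the sign determined by $\vartheta_j$, and

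$$d=\gamma(v_1-v_0)/2\ge H\zeta/32\ge15\bar\epsilon.$$

Suppose $\pi$ gives the better action at $x_j$ probability at most $1/2$. Its divergence from $\pi^*$ at $x_j$ is then at least that of the uniform distribution, which equals $\log\cosh(d/(2\beta))$. By (7) and the bound $\log\cosh v\ge0.3\min\{v^2,v\}$ (Liu, 2026a, Lemma C.1),

$$\Delta^\pi(x_j)\ge0.075\min\{d^2/\beta,\,d\}>\epsilon.$$

An $\epsilon$-optimal policy therefore reveals every $\vartheta_j$. Lemma C.1 with $B=1$ and (16) give

$$T\ge\frac{mH\log(m/\delta)}{30\zeta^2}\gtrsim\frac{SH^3\log(S/\delta)}{\bar\epsilon^2}.\qquad∎$$

*Proof of Theorem 2(b).* Take $m=S-2$ states, each with $B=\lfloor A/2\rfloor$ couples of loop actions. The two actions of couple $i$ have biases $\vartheta_i\zeta$ and $-\vartheta_i\zeta$, where $\vartheta\in\{\pm1\}^{mB}$. Put

$$\omega=\frac{288\epsilon}\beta,\qquad\rho=\min\{1,1/\omega\},\qquad u^2=\min\{1,\omega\},\qquad\zeta=\frac{\beta u}{2\gamma\rho H}.$$

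The condition $\epsilon\le c\beta H$ gives $\rho\ge1/H$. We also have $u^2/\rho=\omega$, $\zeta\le288\bar\epsilon/H$ and $\rho\zeta^2\le288\beta\epsilon/H^2$.

Within a couple the $Q^*$-values differ by $\beta u$. So $\pi^*$ gives its two actions the probabilities $\pi^*_\pm=1/(B(1+e^{\mp u}))$. Call a couple *wrong* if $\pi$ does not give its better action the strictly larger probability. A wrong couple contributes to $\sum_a(\sqrt{\pi(a)}-\sqrt{\pi^*(a)})^2$ at least

$$\frac12\Big(\sqrt{\pi_+^*}-\sqrt{\pi_-^*}\Big)^2=\frac1{2B}\Big(1-\frac1{\cosh(u/2)}\Big)\ge\frac{u^2}{18B}.$$

That sum is at most $\mathrm{KL}(\pi\|\pi^*)$. By (17), if a fraction $\varphi$ of the couples at a state is wrong, the loss there is at least $\varphi\beta u^2/(36\rho)=8\varphi\epsilon$. So an $\epsilon$-optimal policy has at most a fraction $1/8$ of wrong couples. A correct algorithm therefore estimates the signs with expected error rate at most $1/8+\delta\le1/4$.

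Let $\vartheta$ be uniform, let $n_i$ count the queries to couple $i$, and let $\mathbb P_{i\pm}$ be the law of the transcript given $\vartheta_i=\pm1$. Convexity of KL, the divergence decomposition and (16) give

$$\mathrm{KL}(\mathbb P_{i+}\|\mathbb P_{i-})\le24\rho\zeta^2\,\mathbb E[n_i\mid\vartheta_i=1]\le48\rho\zeta^2\,\mathbb En_i.$$

By Pinsker's inequality, any estimate of $\vartheta_i$ errs with probability at least $\frac12(1-\sqrt{24\rho\zeta^2\mathbb En_i})$. Averaging over $i$ and using the concavity of the square root,

$$\frac14\ge\frac12\Big(1-\sqrt{24\rho\zeta^2T/(mB)}\Big).$$

Hence $T\ge mB/(96\rho\zeta^2)\gtrsim KH^2/(\beta\epsilon)$. ∎

*Proof of Theorem 2(c).* Let $\epsilon'=\max\{\epsilon,\beta\log A\}\le cH$, and put

$$\rho=\max\{1/H,\ \beta\log A/\epsilon'\}\le1,\qquad\zeta=40\epsilon'/H.$$

Take $m=S-2$ states $y_j$, each with loop actions $0,\dots,A-1$. Action $0$ has bias $\zeta/2$. Action $a\ge1$ has bias $\zeta$ if $\vartheta_j=a$, and bias $0$ otherwise. So action $\vartheta_j$ has the largest bias, by a margin of at least $\zeta/2$.

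The KL term in (17) lies between $0$ and $h\beta\log A\le\epsilon'$. An $\epsilon$-optimal policy therefore satisfies

$$\big(1-\pi(\vartheta_j\mid y_j)\big)\,W\zeta/2\le2\epsilon'.$$

Since $W\zeta/2\ge5\epsilon'$, it gives action $\vartheta_j$ probability at least $3/5$, and so it reveals $\vartheta$. Lemma C.1 with $B=A-1$ and (16) give

$$T\ge\frac{m(A-1)\log(m/\delta)}{30\rho\zeta^2}\gtrsim\frac{KH^3\log(S/\delta)}{\epsilon'\max\{\epsilon,\beta H\log A\}}.\qquad∎$$

*Proof of Theorem 3.* Use the construction of Theorem 2(a), but give each $y_j$ all $A$ actions. The rewards and the reference policy are now fixed, and so is the design. Let $a_j$ be an action at $y_j$ with the fewest samples. Make $a_j$ the loop action, and let the other actions at $y_j$ move to $\bot$. The loop actions then receive at most $T/A$ samples in total.

We check that (18) still holds. Since $\rho=1/H$, we have $W=\gamma h\ge h/2$. The policy that always plays $a_j$ shows that

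$$v_0\ge W/2-h\beta\log A\ge W/4.$$

Let $\pi_0$ be the optimal policy for bias $0$, and let $o$ be its expected discounted number of plays of $a_j$ from $y_j$. Neither $o$ nor the KL cost of $\pi_0$ depends on the bias. Dropping the KL cost gives $v_0\le\gamma o/2$. Running $\pi_0$ with bias $\zeta$ gives

$$v_1\ge v_0+\gamma o\zeta\ge v_0+2v_0\zeta\ge v_0+W\zeta/2.$$

This is (18). The rest of the proof of Theorem 2(a) applies with $T/A$ in place of $T$. ∎

**The trivial regime.**

*Proof of Proposition 1.* The bound $H$ holds because $V^{\pi_{\rm ref}}\ge0$. It implies the other bound if $\beta\le H$, so let $\beta>H$ and write $\pi=\pi_{\rm ref}$.

We have $\pi\propto\pi^*e^{-Q^*/\beta}$ and $\mathrm{osc}(Q^*)\le\beta$. By Lemma A.2, (4) and $\mathrm{Var}_\pi r\le1/4$,

$$\beta\mathrm{KL}(\pi\|\pi^*)\le\mathrm{Var}_\pi Q^*/\beta\le\big(\tfrac12+2\pi\Gamma V^*\big)/\beta.$$

By (5), $V^*\ge\pi Q^*\ge\gamma P_\pi V^*$, so $P_\pi V^*-V^*\le1$. Lemma A.3 gives $R_\pi\pi\Gamma V^*\le3H^2$. By (7), $\Delta^\pi\le(H/2+6H^2)/\beta\le7H^2/\beta$. ∎
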